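# Heavy-tailed hierarchical models and a fractional limit for random walk Metropolis algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the random walk Metropolis algorithm explores the marginal distribution of the scale parameter in a hierarchical target. The $n$ conditionally i.i.d. components have tail index $\nu\in(0,2)$. We show that the scale parameter needs of the order of $n^{1+2/\nu}$ iterations, which is $n^3$ for Cauchy components, and we obtain its weak limit on this time scale. The limit is neither a Markov process nor a semimartingale. Locally it is a fractional Brownian motion with Hurst index $\nu/4$ and an explicit variance. The proofs identify a Dirichlet form for the largest components, which retain the memory of the scale. Proposal variances may depend on the current scale, and we determine their optimal form.

*AMS subject classifications:* Primary 60F17; secondary 65C40, 60G22.

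*Keywords:* Dirichlet form; extreme values; fractional Brownian motion; local tuning; weak convergence

## 1. Introduction

The tuning of random walk Metropolis (RWM) algorithms is usually based on a diffusion limit. For a smooth target with $n$ i.i.d. components, each coordinate behaves like a Langevin diffusion over periods of order $n$ iterations. The speed of this diffusion is largest when 23.4% of the candidates are accepted [15]. Extensions to dependent targets may be found in [17].

Bédard [2] treats hierarchical targets, whose components are i.i.d. given a mixing component. She shows that the mixing component explores its *conditional* distribution in $\mathcal O(1)$ iterations, while each remaining component needs $\mathcal O(n)$. The first of these conditional distributions has width $n^{-1/2}$, so the results do not describe the trace of the mixing component across its *marginal* distribution. The application in [2, Section 5.1] features Student components with an unknown scale. This suggests a question: how long does a scale parameter take to cross its marginal distribution, and what does its trace look like, when the conditional tails are very heavy?

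The closest earlier result is due to Kamatani [7], who obtains the rate $n^2$ for scale mixtures of normal distributions. Slow coordinates also arise for ridged targets in fixed dimension, where the limit is a diffusion [3]. Anomalous exponents are obtained in [16] by making the log-density rough.

In this paper the target is smooth, but its conditional distributions have tail index $\nu<2$. We prove that the rate is $n^{1+2/\nu}$, so that every exponent larger than two occurs. We also prove that the scale parameter has no diffusion limit. Its limit is a subdiffusive process with memory, whose small increments are those of a fractional Brownian motion. To our knowledge, no limit of this kind has been obtained for a Metropolis algorithm. The results cover proposal variances that depend on the mixing component, a case left open in [2, Remark 5].

We use the convergence of Dirichlet forms in the sense of Mosco [11], which was brought to optimal scaling in [18]. The main difficulty here is that the scale parameter has infinite energy in the limit, so it cannot serve as a test function. The limiting system is a relative of the Poisson–Dirichlet diffusions of [14], [4] and [5], with a power of the scale in the role of their diversity. Hölder continuity of diversity processes is studied in [6]. We use no result on those diffusions.

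Section 2 describes the sampler and the limiting state space. The results are stated in Section 3, illustrated in Section 4 and discussed in Section 5. Proofs are in the appendices.

## 2. Framework

Let $\theta$ be a log-scale parameter and write $\mathbf x=(\theta,x_1,\dots,x_n)$. The target density is

$$\pi_n(\mathbf x)=f_1(\theta)\prod_{i=1}^n e^{-\theta}f(e^{-\theta}x_i).\tag{1}$$

Fix a constant $\kappa>0$ and a positive function $\ell$. From the state $\mathbf x$, the sampler proceeds as follows:

1. draw independent standard normal variables $Z_0,\dots,Z_n$;
2. form the candidate $\mathbf Y$ with components $\theta+\kappa Z_0/\sqrt n$ and $x_i+\ell(\theta)Z_i/\sqrt n$, whose density is denoted by $q(\mathbf x,\cdot)$;
3. move to $\mathbf Y$ with probability $\alpha(\mathbf x,\mathbf Y)=1\wedge\dfrac{\pi_n(\mathbf Y)q(\mathbf Y,\mathbf x)}{\pi_n(\mathbf x)q(\mathbf x,\mathbf Y)}$, and otherwise stay at $\mathbf x$.

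The choice $\ell\equiv\kappa$ is the RWM algorithm of [2]. The chain $\mathbf X^{(n)}[j]$ always starts from $\pi_n$, and its mixing component is written $\theta^{(n)}[j]$.

### 2.1. Assumptions on the target density and the proposal

The density $f$ is even, positive and $\mathcal C^3$. For some $\nu\in(0,2)$ and $c>0$,

$$2f(u)\sim c\nu u^{-1-\nu}\ \ (u\to\infty),\qquad |(\log f)^{(j)}(u)|\le C(1+|u|)^{-j}\ \ (j=1,2,3).$$

The density $f_1$ is positive and $\mathcal C^1$ on $\mathbb R$, with $\int(f_1'/f_1)^4f_1<\infty$. The function $\log\ell$ is $\mathcal C^2$ with bounded first and second derivatives, and $\int\ell^pf_1<\infty$ for all $p>0$. Every constant $\ell$ is admissible.

Let $U\sim f$ and $s(u)=-1-u(\log f)'(u)$. The scale and location informations are $I=\mathbb E[s(U)^2]$ and $J=\mathbb E[(\log f)'(U)^2]$. With $\Phi$ the standard normal distribution function, set

$$\gamma(\theta,z)=\kappa^2z^2\Big\{I+2\frac{\ell'(\theta)^2}{\ell(\theta)^2}\Big\}+\ell(\theta)^2e^{-2\theta}J,\qquad \upsilon(\theta)=2\ell(\theta)^2\,\mathbb E\Big[\Phi\big(-\tfrac12\gamma^{1/2}(\theta,Z_0)\big)\Big].\tag{2}$$

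When $\ell\equiv\kappa$, this is the speed measure of [2]. The function $2x^2\Phi(-x/2)$ on $(0,\infty)$ attains its maximum $\hat s\approx1.33$ at $\hat x\approx2.38$. Every tuning therefore satisfies

$$\upsilon(\theta)\le\hat\upsilon(\theta):=\hat s\,e^{2\theta}/J.\tag{3}$$

### 2.2. Form of the time scale

The following heuristic explains the exponents. In $nr^2$ iterations, a component travels a distance of order $r$. Components much larger than $r$ thus keep nearly the same relative size. There are about $nr^{-\nu}$ of them, and their number determines $\theta$ to within $(r^\nu/n)^{1/2}$. In $j\ge n$ iterations, $\theta$ should therefore move by about $(j/\tau_n)^{\nu/4}$, where

$$\tau_n=n^{1+2/\nu}.$$

We accordingly follow the largest components. Let $\xi_1^{(n)}\ge\xi_2^{(n)}\ge\cdots$ be the ranked values of $n^{-1/\nu}|x_i|$, completed by zeros.

### 2.3. The limiting system

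Let $\Theta\sim f_1$, and let $T_1<T_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. Define

$$\Lambda=ce^{\nu\Theta},\qquad \xi_k=(\Lambda/T_k)^{1/\nu}.$$

Given $\Theta$, the points $\xi_k$ form a Poisson process with intensity $\Lambda\nu x^{-1-\nu}dx$. Since $\nu<2$, the sequence $\xi$ belongs to the Hilbert space $\mathbb H$ of square-summable sequences. Let $\mu$ be its law. Note that $\Theta$ is a function of $\xi$, because $\Lambda=\lim_k k\xi_k^\nu$.

Let $\mathcal C$ consist of the functions $G(\xi_1,\dots,\xi_k)$ with $k\ge1$ and $G\in\mathcal C_c^\infty(\mathbb R^k)$. On $\mathcal C$, put

$$\mathcal E(G)=\tfrac12\,\mathbb E\big[\upsilon(\Theta)\|\nabla G\|^2\big].\tag{4}$$

We show in the appendices that this form is closable in $L^2(\mu)$, and that its closure is a conservative Dirichlet form. Let $\{\xi(t)\}$ be the associated stationary reversible Markov process. We write $\Theta(t)$ and $\Lambda(t)$ for the values of $\Theta$ and $\Lambda$ at $\xi(t)$.

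## 3. Asymptotics of the RWM algorithm

The assumptions of Section 2.1 are in force throughout.

**Theorem 1.** *The process $\{\Theta(t)\}$ is ergodic and has a version that is locally Hölder continuous of every order less than $\nu/4$. In the Skorokhod topology,*

$$\{\theta^{(n)}[\lfloor n^{1+2/\nu}t\rfloor];t\ge0\}\Rightarrow\{\Theta(t);t\ge0\}.$$

*For each $k$, the finite-dimensional distributions of $(\theta^{(n)},\xi^{(n)}_1,\dots,\xi^{(n)}_k)$ converge on the same time scale to those of $(\Theta,\xi_1,\dots,\xi_k)$.*

*Proof.* See Appendix A.1. □

The form (4) contains no derivative with respect to $\Theta$. The scale moves only because the extreme components do, and the next result describes this motion. Let $B^H$ be the centred Gaussian process with covariance $\frac12(t^{2H}+t'^{2H}-|t-t'|^{2H})$, independent of $\Theta(0)$.

**Theorem 2.** *As $\varepsilon\downarrow0$,*

$$\varepsilon^{-\nu/4}\{\Theta(\varepsilon t)-\Theta(0)\}\longrightarrow\varsigma(\Theta(0))\,B^{\nu/4}(t),\qquad \varsigma^2(\theta)=\frac{2^{1+\nu/2}\{e^{-2\theta}\upsilon(\theta)\}^{\nu/2}}{c\,\nu^2\,\Gamma(1-\nu/2)},$$

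*in the sense that the finite-dimensional characteristic functions given $\Theta(0)$ converge in $L^1$. The process $\{\Theta(t)\}$ is neither Markovian nor a semimartingale.*

*Proof.* See Appendix A.2. □

The time scale is also the exact cost of consistent estimation.

**Corollary 3.** *Let $h$ be bounded, measurable and not almost everywhere constant. Then*

$$\frac1{N_n}\sum_{j<N_n}h(\theta^{(n)}[j])\to_p\int hf_1\quad\text{if and only if}\quad N_n/n^{1+2/\nu}\to\infty.$$

*If $\theta\mapsto\mathbb E[h(e^\theta U)]$ is not constant, the same condition is necessary for the consistency of the averages of $h(X_1^{(n)}[j])$.*

### 3.1. Optimal tuning of the algorithm

The limit has no diffusion coefficient to maximize. For bounded $h$ and $z>0$, we measure its inefficiency by

$$\mathcal R_z(h)=\int_0^\infty e^{-zt}\,\mathrm{Cov}\{h(\Theta(0)),h(\Theta(t))\}\,dt=\sup_{G\in\mathcal C}\big\{2\,\mathrm{Cov}(G,h(\Theta))-z\,\mathbb E[G^2]-\mathcal E(G)\big\}.\tag{5}$$

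The second equality is the variational formula for the resolvent.

**Corollary 4.** *Increasing $\upsilon$ pointwise cannot increase any $\mathcal R_z(h)$. Suppose that $e^\Theta$ has moments of all positive orders. Then the infimum of $\mathcal R_z(h)$ over admissible tunings is approached, for all $z$ and $h$ simultaneously, by taking*

$$\hat\ell(\theta)=\hat x\,e^\theta/\sqrt J$$

*and letting $\kappa\downarrow0$. The limiting acceptance rate then tends to $2\Phi(-\hat x/2)\approx0.234$.*

Both corollaries are proved in Appendix A.3. The term $2(\ell'/\ell)^2$ in (2) is the price of the Hastings correction, and its effect vanishes with $\kappa$. Here $n\to\infty$ is taken first. In that regime, larger proposals for $\theta$ cause rejections and do not help $\theta$ to cross its marginal distribution.

**Remark 5.** The discount in (5) is needed. Suppose that $\mathbb E[(1+\upsilon)\Lambda]<\infty$ and $\mathrm{Cov}(h(\Theta),\Lambda)\ne0$. Take $G=\psi(\sqrt z\,\xi_1)$, with $\psi\in\mathcal C_c^\infty(0,\infty)$ nonnegative and nonzero. Since $\mathbb P(\xi_1\le x\mid\Theta)=\exp(-\Lambda x^{-\nu})$, the covariance in (5) has exact order $z^{\nu/2}$ as $z\downarrow0$, and the other two terms are $\mathcal O(z^{1+\nu/2})$. Optimizing over multiples of $G$ gives $\mathcal R_z(h)\ge z^{\nu/2-1}/C$ for small $z$. The integrated autocorrelation time of the limit is therefore infinite.

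## 4. Example: Student hierarchical distributions

The Student density with $\nu<2$ degrees of freedom satisfies our assumptions, with

$$I=\frac{2\nu}{\nu+3},\qquad J=\frac{\nu+1}{\nu+3},\qquad c=\frac{2\nu^{\nu/2-1}\,\Gamma((\nu+1)/2)}{\sqrt\pi\,\Gamma(\nu/2)}.$$

For constant $\ell$, the scale may have a log-normal, gamma or half-Cauchy distribution, or the precision $e^{-2\theta}$ may have a gamma distribution.

For Cauchy components, $\tau_n=n^3$, the Hurst index is $1/4$, and $\varsigma^2(\theta)=e^{-\theta}\sqrt{2\pi\upsilon(\theta)}$. The optimal local scaling is $\hat\ell(\theta)\approx3.37e^\theta$, for which $\varsigma$ tends to about $2.02$ as $\kappa\downarrow0$. Over short periods of the limit, doubling the typical displacement of the log-scale takes sixteen times as long. For a diffusion it would take four times as long.

## 5. Discussion

The conditional mixing rates $1$ and $n$ give no warning of the rate $n^{1+2/\nu}$. The speed measure of [2] still governs the limit, but it acts on the extreme components, which then pass their motion on to the scale. Tuning can only improve constants. By contrast, the non-centred parametrization $u_i=e^{-\theta}x_i$ (see [13]) turns (1) into a product density.

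Our results concern stationary chains and targets of the form (1). They do not cover posteriors in which informative data remove the heavy conditional tails. The fractional Brownian motion is obtained by letting $n\to\infty$ and then $\varepsilon\downarrow0$. At all intermediate times $n\le j\le\tau_n$, we prove the corresponding upper bound $(j/\tau_n)^{\nu/4}$ (Lemma B.5), but not a limit theorem.

## A. Appendix: Proofs of theorems

We first place the chains and their limit on one probability space. The constant $C$ may change from line to line.

*Coordinates.* The spacings $D_k=\log(\xi_k/\xi_{k+1})=\nu^{-1}\log(T_{k+1}/T_k)$ are independent exponential variables with rates $\nu k$. They determine $T_k=\lim_m m\exp\{-\nu(D_k+\dots+D_m)\}$. We use the coordinates

$$\omega=(\Theta,D_1,D_2,\dots)\in\Omega=\mathbb R\times(0,\infty)^{\mathbb N},$$

in which $\mu$ is a product measure. For a finitely supported direction $v=(v_0,v_1,\dots)$,

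$$\partial_v\xi_k=\xi_k\Big(v_0+\sum_{j\ge k}v_j\Big).$$

The velocities $\partial_v\xi$ include all finitely supported vectors of $\mathbb H$, as well as $\xi$ itself.

*The domain.* Let $\mathbb D$ be the set of $F\in L^2(\mu)$ for which there is a map $\nabla F:\Omega\to\mathbb H$ satisfying $\mathbb E[\upsilon\|\nabla F\|^2]<\infty$ and

$$\partial_vF=\langle\nabla F,\partial_v\xi\rangle\quad\text{for every finitely supported }v.\tag{A.1}$$

The derivative is taken in the sense of distributions, on almost every slice obtained by fixing all but finitely many coordinates. The gradient is unique and obeys the usual product and chain rules. It vanishes almost everywhere on $\{F=0\}$.

Condition (A.1) is stable under limits, so (4) defines a Dirichlet form on $\mathbb D$, with $1\in\mathbb D$ and $\mathcal E(1)=0$. By Lemma B.3, it is the closure of $(\mathcal E,\mathcal C)$. Denote its generator by $\mathcal L$ and its semigroup by $P_t$.

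If $\mathcal E(F)=0$, then for every $m$ the function $F$ depends only on $(D_m,D_{m+1},\dots)$. It is constant by Kolmogorov's zero–one law. The spectral theorem then gives $P_tF\to\mathbb E[F]$ for all $F\in L^2(\mu)$, which proves ergodicity.

*The chains.* Let $Q$ be the inverse of $u\mapsto\mathbb P(|U|>u)$, and put

$$u_k^n=Q(T_k/T_{n+1}),\qquad \mathbf x^n(\omega)=(\Theta,e^\Theta u_1^n,\dots,e^\Theta u_n^n).$$

This has the law of a draw from $\pi_n$ after taking ranked absolute values. Square-integrable functions of $\mathbf x$ that are invariant under permutations and sign changes of the $x_i$ are thereby identified with $\mathcal H_n=L^2(\sigma(\Theta,D_1,\dots,D_n))$. These spaces increase, and their union is dense in $L^2(\mu)$. The transition operator $K_n$ of the sampler preserves $\mathcal H_n$. On this space, define

$$\mathcal L_n=\tau_n(K_n-1),\qquad \mathcal E_n(F)=-\mathbb E[F\mathcal L_nF]=\frac{\tau_n}2\,\mathbb E\big[\{F(\mathbf X[1])-F(\mathbf X[0])\}^2\big].$$

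We have $Q(t)\le Ct^{-1/\nu}$. As $t\downarrow0$, $Q(t)\sim(c/t)^{1/\nu}$ and $tQ'(t)/Q(t)\to-1/\nu$. Dominated convergence gives, almost surely,

$$\xi^{(n)}\to\xi\quad\text{and}\quad\partial_v\xi^{(n)}\to\partial_v\xi\quad\text{in }\mathbb H,\tag{A.2}$$

uniformly on any segment $[\omega,\omega+v]\subset\Omega$. The empirical law of the $u_k^n$ converges almost surely to the law of $|U|$.

*The score.* Let $W_n(\mathbf x)=n^{-1/2}\sum_is(e^{-\theta}x_i)$. The function $s$ is bounded and even, with $\mathbb E[s(U)]=0$. Changing finitely many coordinates of $\omega$ changes $W_n$ by $\mathcal O(n^{-1/2})$. The central limit theorem for $W_n$ is therefore mixing:

$$\mathbb E[\Psi(\omega,W_n)]\to\mathbb E[\Psi(\omega,W)],\tag{A.3}$$

where $W\sim\mathcal N(0,I)$ is independent of $\omega$. This holds for every bounded measurable $\Psi$ that is continuous in its second argument. We call such a $\Psi$ a *test function*.

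### A.1. Proof of Theorem 1

*Finite-dimensional distributions.* Fix $z>0$ and a bounded $\psi$, and let $\Pi_n$ be the projection onto $\mathcal H_n$. The function $F_n=(z-\mathcal L_n)^{-1}\Pi_n\psi$ minimizes

$$\mathcal J_n(F)=\mathcal E_n(F)+z\,\mathbb E[F^2]-2\,\mathbb E[F\psi]$$

over $\mathcal H_n$. It is bounded by $\|\psi\|_\infty/z$, and $\mathcal E_n(F_n)$ is bounded. Define $\mathcal J$ similarly from $\mathcal E$. Along any subsequence on which $F_n$ has a weak limit $F$, Lemmas B.2, B.4 and B.3 give

$$\mathcal J(F)\le\liminf\mathcal J_n(F_n)\le\limsup\mathcal J_n(F_n)\le\inf_{\mathcal C}\mathcal J=\min_{\mathbb D}\mathcal J.$$

Hence $F=(z-\mathcal L)^{-1}\psi$. Equality throughout forces the norms to converge, so $F_n\to F$ strongly.

By the Stone–Weierstrass theorem, $\varphi(-\mathcal L_n)\Pi_n\to\varphi(-\mathcal L)$ strongly for every continuous $\varphi$ vanishing at infinity. Suppose that $j_n/\tau_n\to t$. The functions $(1-x/\tau_n)^{j_n}$ are bounded by one on the spectrum of $-\mathcal L_n$, and converge locally uniformly to $e^{-tx}$. Thus

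$$K_n^{j_n}\Pi_n\to P_t\quad\text{strongly.}\tag{A.4}$$

The Markov property and (A.2) now give the convergence of finite-dimensional distributions.

*Tightness.* Let $h_R$ be the projection of $\mathbb R$ onto $[-R,R]$. For $1\le j\le\tau_n$, we have $(j\vee n)/\tau_n\le(j/\tau_n)^{2/(2+\nu)}$. Lemma B.5 with large $p$ and Kolmogorov's criterion show that the linearly interpolated, rescaled processes $h_R(\theta^{(n)})$ are tight. The same lemma gives $\|h_R(\Theta(t))-h_R(\Theta(0))\|_p\le Ct^{\nu/4}$ for $t\le1$. Each $h_R(\Theta)$ therefore has the stated Hölder regularity.

It remains to exclude explosion. Let $G=1-\chi_R$, with $\chi_R$ as in Lemma B.3. Apply Proposition C.1 to finer and finer skeletons of $\{\xi(t)\}$, using $\mathbb E[\{G(\xi(\delta))-G(\xi(0))\}^2]\le2\delta\,\mathcal E(G)$. This yields

$$\mathbb P\Big(\sup_{t\le T}|\Theta(t)|>R+1\Big)\le C\big\{\mathbb E[G^2]+T\mathcal E(G)\big\},$$

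which tends to zero as $R\to\infty$. The truncation can thus be removed. □

### A.2. Proof of Theorem 2

Put $\beta=\nu/2$, $H=\nu/4$ and $c_\beta=2^\beta/\Gamma(1-\beta)$. For $r,r'>0$, define

$$\phi_r(x)=c_\beta r^\beta(1-e^{-x^2/2r}),\qquad S_r=\sum_k\phi_r(\xi_k),\qquad \Xi_{r,r'}=\sum_k\phi_r'(\xi_k)\phi_{r'}'(\xi_k).$$

A subscript $\Theta$ denotes conditioning on $\Theta$. The identity $\int_0^\infty(1-e^{-ax^2})\nu x^{-1-\nu}dx=\Gamma(1-\beta)a^\beta$ and scaling give

$$\begin{gathered}\mathbb E_\Theta[S_r]=\Lambda,\qquad \mathrm{Cov}_\Theta(S_r,S_{r'})=c_\beta\Lambda\{r^\beta+r'^\beta-(r+r')^\beta\},\\ \mathbb E_\Theta[(\partial_rS_r)^2]=C\Lambda r^{\beta-2},\qquad \mathbb E_\Theta[\Xi_{r,r'}]=2\beta c_\beta\Lambda(r+r')^{\beta-1},\\ \mathrm{Var}_\Theta(\varepsilon^{1-\beta}\Xi_{\varepsilon r,\varepsilon r'})=C_{r,r'}\Lambda\varepsilon^\beta.\end{gathered}\tag{A.5}$$

In particular, $S_r\to_p\Lambda$ as $r\downarrow0$, and we set $S_0=\Lambda$. The idea is that $S_r(\xi(t))$ is nearly a martingale when $r$ decreases at speed $\upsilon$.

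*Step 1: localization.* Fix $0<t_1<\dots<t_m$, real numbers $\lambda_1,\dots,\lambda_m$, and $R>0$. Consider a subinterval of $[-R,R]$ on which $\upsilon$ is within $\delta$ of one of its values $V$. Let $\mathcal A$ be the event that $\Theta(0)$ lies in this interval. With $r_j=\varepsilon V(t_j-t)^+$, define

$$N(t)=\varepsilon^{-H}\sum_j\lambda_j\big\{S_{r_j}(\xi(\varepsilon(t\wedge t_j)))-S_{\varepsilon Vt_j}(\xi(0))\big\},$$

$$\Sigma(t)=2\beta c_\beta\Lambda(0)V^\beta\sum_{j,k}\lambda_j\lambda_k\int_0^{t\wedge t_j\wedge t_k}(t_j+t_k-2y)^{\beta-1}dy.$$

Let $\psi$ be smooth, with values in $[0,1]$, equal to one on $[0,K]$ and to zero beyond $K+1$. For the event $\mathcal K=\{S_1\le K+1\}$, the Laplace functional and Mecke's formula [8, Theorem 4.1] give

$$\mathbb P_\Theta(\mathcal K)\le e^{K+1-\Lambda/C},\qquad \mathbb E_\Theta[\Xi_{r,r'}\mathbb 1_{\mathcal K}]\le\mathbb P_\Theta(\mathcal K)\,\mathbb E_\Theta[\Xi_{r,r'}].\tag{A.6}$$

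For a complex function $Y$ of $\xi(0)$ with $|Y|\le\mathbb 1_{\mathcal A}$, put

$$\Upsilon(t)=\mathbb E\big[Y\,\psi(S_1(\xi(\varepsilon t)))\exp\{\mathrm iN(t)+\Sigma(t)/2\}\big].$$

*Step 2: the function $\Upsilon$ is nearly constant.* It is continuous on $[0,t_m]$. Between consecutive $t_j$, the Markov property and Lemma B.6 allow us to differentiate it. The terms containing $\psi'$ or $\psi''$ contribute $\mathcal O(\varepsilon^{1-H})$, by (A.5) and (A.6). The others multiply the integrand by

$$\mathrm i\varepsilon^{1-H}\sum_j\lambda_j\Big\{(\upsilon-V)\partial_rS_{r_j}+\frac{c_\beta}2r_j^{\beta-1}b\Big\}+\frac12\Big\{\Sigma'(t)-\varepsilon^{1-\beta}\upsilon\sum_{j,k}\lambda_j\lambda_k\Xi_{r_j,r_k}\Big\}.\tag{A.7}$$

Here the sums run over $t_j,t_k>t$, the functions are evaluated at $\xi(\varepsilon t)$, and $b\in L^2(\mu)$ is defined in Lemma B.6.

Let $e(t)=\sum_{t_j>t}(t_j-t)^{H-1}$, which is integrable. By (A.5) and (A.6), $|\Upsilon'(t)|\le C_Ke(t)$ for $\varepsilon\le1$.

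Now fix $t$. The term in $b$ is $\mathcal O(\varepsilon^H)$ in $L^1$. On $\mathcal A\cap\{\xi(\varepsilon t)\in\mathcal K\}$, the other terms of (A.7) are bounded in $L^{3/2}$, by Hölder's inequality. Since $\Theta(\varepsilon t)\to_p\Theta(0)$, we may replace $\Theta(0)$ by $\Theta(\varepsilon t)$ in $\mathbb 1_{\mathcal A}$ and $\Sigma'$ when bounding their mean absolute value. Conditioning on $\Theta(\varepsilon t)$ and applying (A.5) then gives

$$\limsup_{\varepsilon\downarrow0}\,\sup_Y|\Upsilon'(t)|\le C\delta\,\mathbb P(\mathcal A)\,e(t),$$

where $C$ depends neither on $K$ nor on the subinterval. Integrating in $t$ and letting $K\to\infty$, we obtain

$$\limsup_{\varepsilon\downarrow0}\,\mathbb E\Big[\mathbb 1_{\mathcal A}\big|\mathbb E[e^{\mathrm iN(t_m)}\mid\xi(0)]-e^{-\Sigma(t_m)/2}\big|\Big]\le C\delta\,\mathbb P(\mathcal A).\tag{A.8}$$

*Step 3: the covariance.* We have

$$\varepsilon^{-H}\sum_j\lambda_j\{\Lambda(\varepsilon t_j)-\Lambda(0)\}=N(t_m)+\varepsilon^{-H}\sum_j\lambda_j\{S_{\varepsilon Vt_j}(\xi(0))-\Lambda(0)\}.$$

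Given $\Theta(0)$, the points $\xi_k(0)/\sqrt\varepsilon$ have intensity $\varepsilon^{-\beta}\Lambda(0)\nu x^{-1-\nu}dx$. By the central limit theorem for Poisson integrals, the last sum is asymptotically normal. After division by $c_\beta\Lambda(0)V^\beta$, the covariance kernels of the two terms are respectively

$$(t_j+t_k)^\beta-|t_j-t_k|^\beta\qquad\text{and}\qquad t_j^\beta+t_k^\beta-(t_j+t_k)^\beta.$$

By (A.8), their conditional characteristic functions multiply, up to an error $C\delta\,\mathbb P(\mathcal A)$. The kernels add up to twice the covariance of $B^H$. This splitting of the covariance also appears in [9].

Sum over a partition of $[-R,R]$, then let $\delta\downarrow0$ and $R\to\infty$. The rescaled increments of $\Lambda$ converge, in the stated sense, to $\{2c_\beta\Lambda(0)\upsilon(\Theta(0))^\beta\}^{1/2}B^H$. The delta method for $\Theta=\nu^{-1}\log(\Lambda/c)$ gives the formula for $\varsigma$.

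*Step 4: consequences.* If $\Theta$ were Markovian, conditioning at time $\varepsilon$ and then at time $0$ would give

$$\mathbb E\big[\exp\{\mathrm i\varepsilon^{-H}(\Theta(2\varepsilon)-\Theta(0))\}\big]\to\mathbb E\big[e^{-\varsigma^2(\Theta)}\big].$$

The actual limit is $\mathbb E[\exp\{-2^{\beta-1}\varsigma^2(\Theta)\}]$, which is strictly larger.

Finally, divide $[0,1]$ into $k$ equal intervals. The proportion of increments exceeding $k^{-H}$ in absolute value has a mean bounded away from zero. With probability bounded away from zero, the sum of squared increments is thus at least $k^{1-2H}/C$, which diverges. For a semimartingale these sums converge in probability. □

### A.3. Proofs of Corollaries 3 and 4

Centre $h$. By (A.4), its autocovariance at lag $j_n$ converges to $\mathsf c(t)=\mathbb E[hP_th]$ whenever $j_n/\tau_n\to t$. The function $\mathsf c$ is strictly positive and decreases to zero.

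If $N_n/\tau_n\to T<\infty$ along a subsequence, the variance of the average tends to $\int_0^1\int_0^1\mathsf c(T|t-t'|)\,dt\,dt'>0$. The averages are bounded, so they are not consistent. If $N_n/\tau_n\to\infty$, split the run into blocks of length $\lfloor T\tau_n\rfloor$ and apply the triangle inequality in $L^2$. Letting $n\to\infty$ and then $T\to\infty$ gives consistency.

By exchangeability, the time average of $h(X_1)$ has variance at least that of the time average of $n^{-1}\sum_ih(X_i)$. The latter function is within $\mathcal O(n^{-1/2})$ of $\mathbb E_U[h(e^\theta U)]$ in $L^2(\pi_n)$. This proves Corollary 3.

The monotonicity in Corollary 4 follows from (5), and (3) bounds the speed of every tuning. For $\ell=\hat\ell$, the function $\gamma$ does not depend on $\theta$. The ratio $\upsilon/\hat\upsilon$ is then a constant that tends to one as $\kappa\downarrow0$. This constant only changes time linearly, so $\mathcal R_z(h)$ tends to its value at $\hat\upsilon$. By Lemma B.1 and (A.3), the limiting acceptance rate is $\mathbb E[\upsilon/\ell^2]$, which tends to $2\Phi(-\hat x/2)$. □

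## B. Appendix: Intermediate results

The first lemma extends the expansion in [2] to position-dependent proposals.

**Lemma B.1.** *Consider deterministic states $\mathbf x^n$ with $\theta^n\to\theta$ and $W_n(\mathbf x^n)\to w$. Write $u_i=e^{-\theta^n}x_i^n$, and suppose that the empirical law of the $|u_i|$ converges to the law of $|U|$. Let $\rho_n$ be the logarithm of the Hastings ratio. For each $m$,*

$$(Z_0,\dots,Z_m,\rho_n,W_n(\mathbf Y))\to_d(Z_0,\dots,Z_m,\rho,w-\kappa IZ_0),$$

*where, for two further independent standard normal variables $Z'$ and $Z''$,*

$$\rho=\kappa Z_0w+\ell e^{-\theta}\sqrt J\,Z'+\sqrt2\,\kappa Z_0(\ell'/\ell)Z''-\gamma(\theta,Z_0)/2.$$

*The function $a(\theta,w)=\mathbb E[1\wedge e^\rho]$ is positive and continuous, and $\ell(\theta)^2\,\mathbb E[a(\theta,W)]=\upsilon(\theta)$.*

*Proof.* Put $\delta=\kappa Z_0/\sqrt n$, $\sigma=\ell(\theta^n)e^{-\theta^n}/\sqrt n$ and $L(\delta,u)=-\delta+\log f(e^{-\delta}u)$. The partial derivatives of $L$ of orders one to three are bounded on $[-1,1]\times\mathbb R$. Hence $\sum_i\{L(\delta,u_i+\sigma Z_i)-L(0,u_i)\}$ equals

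$$\kappa Z_0W_n+\sigma\sum_i(\log f)'(u_i)Z_i-\frac{\delta^2}2\sum_iu_is'(u_i)+\frac{\sigma^2}2\sum_i(\log f)''(u_i)Z_i^2+o_p(1).$$

The mixed term $\delta\sigma\sum_is'(u_i)Z_i$ is included in the remainder. Integration by parts gives $\mathbb E[Us'(U)]=I$ and $\mathbb E[(\log f)''(U)]=-J$.

The density $f_1$ contributes $o_p(1)$ to $\rho_n$. With $\eta=\log\ell(\theta^n+\delta)-\log\ell(\theta^n)$, the proposal densities contribute

$$-n\eta-\tfrac12(e^{-2\eta}-1)\sum_iZ_i^2=\eta\sum_i(Z_i^2-1)-n\eta^2+o_p(1).$$

Since $Z_i$ and $Z_i^2-1$ are uncorrelated, Lyapunov's theorem gives the joint limit of $\rho_n$ and $Z_0,\dots,Z_m$. A first-order expansion of $W_n(\mathbf Y)=n^{-1/2}\sum_i\partial_\delta L(\delta,u_i+\sigma Z_i)$ gives the last component.

When $w$ is replaced by $W$, the law of $\rho$ given $Z_0$ is $\mathcal N(-\gamma/2,\gamma)$. The mean of $1\wedge e^\rho$ under this law is $2\Phi(-\sqrt\gamma/2)$. □

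**Lemma B.2.** *Let $F_n\in\mathcal H_n$ be uniformly bounded, with $\mathcal E_n(F_n)$ bounded and $F_n\to F$ weakly in $L^2(\mu)$. Then $F\in\mathbb D$ and $\mathcal E(F)\le\liminf\mathcal E_n(F_n)$. The same holds along subsequences.*

*Proof.* Pass to a subsequence realizing the lower limit. Let $p=q\alpha$ and $\bar\alpha_n(\mathbf x)=\int p(\mathbf x,\mathbf y)\,d\mathbf y$. Define

$$\bar F_n(\mathbf x)=\frac1{\bar\alpha_n(\mathbf x)}\int F_n(\mathbf y)p(\mathbf x,\mathbf y)\,d\mathbf y,\qquad g_n^2(\mathbf x)=\tau_n\int\{F_n(\mathbf y)-F_n(\mathbf x)\}^2p(\mathbf x,\mathbf y)\,d\mathbf y.$$

Then $\mathbb E[g_n^2]=2\mathcal E_n(F_n)$. By Lemma B.1, $\bar\alpha_n-a(\Theta,W_n)\to_p0$, and so $|\bar F_n-F_n|\le g_n/\sqrt{\tau_n\bar\alpha_n}\to_p0$.

We take two-scale limits, in the spirit of [1]. By (A.3), the Cauchy–Schwarz inequality and separability, there are a further subsequence and functions $\tilde F(\omega,w)$ and $g(\omega,w)$ such that

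$$\mathbb E[F_n\Psi(\omega,W_n)]\to\mathbb E[(\tilde F\Psi)(\omega,W)],\qquad \mathbb E[g_n\Psi(\omega,W_n)]\to\mathbb E[(g\Psi)(\omega,W)]$$

for every test function. Moreover, $\tilde F$ is bounded and $\mathbb E[g^2]\le2\lim\mathcal E_n(F_n)$.

*Step 1: $\tilde F$ does not depend on $w$.* Let $\psi$ be a bounded Lipschitz function of $(\theta,\xi_1,\dots,\xi_k)$, and let $\varphi$ be bounded and continuous. The changes in $F_n$ and $\psi(\theta,\xi^{(n)})$ over one iteration tend to zero in probability. Stationarity therefore gives

$$\mathbb E\big[F_n\,\psi(\Theta,\xi^{(n)})\,(K_n-1)(\varphi\circ W_n)\big]\to0.$$

By Lemma B.1, $\mathbb E[\tilde F\psi\,(K_\Theta\varphi-\varphi)(W)]=0$. Here $K_\theta$ is the kernel that moves $w$ to $w-\kappa IZ_0$ with probability $1\wedge e^\rho$.

For almost every $\omega$, the measure $\tilde F(\omega,w)\,\mathcal N(0,I)(dw)$ is thus invariant for $K_\Theta$. Taking $F_n=1$ shows that $\mathcal N(0,I)$ is also invariant. The kernel has a component with an everywhere positive density, so it has only one invariant probability measure. After adding a constant to make $\tilde F$ positive, we conclude that $\tilde F(\omega,w)=F(\omega)$.

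*Step 2: the derivative of $\bar F_n$.* Let $v$ be supported on $\{0,\dots,m\}$, with $\omega+v\in\Omega$. Set $\mathbf x_t=\mathbf x^n(\omega+tv)$ for $0\le t\le1$. Then

$$p(\mathbf x_t,\mathbf y)=\min\big\{q(\mathbf x_t,\mathbf y),\ q(\mathbf y,\mathbf x_t)\pi_n(\mathbf y)/\pi_n(\mathbf x_t)\big\}.$$

Differentiate at fixed $\mathbf y$, and express the result through the standardized increments $Z_0$ and $Z=(Z_1,\dots,Z_n)$ from $\mathbf x_t$ to $\mathbf y$. If $\theta'$ is the mixing component of $\mathbf y$,

$$\partial_t\log q(\mathbf x_t,\mathbf y)=\frac{\sqrt{\tau_n}}{\ell(\theta)}\langle\partial_v\xi^{(n)},Z\rangle+v_0\Big\{\frac{\sqrt nZ_0}\kappa+\frac{\ell'}{\ell}(\|Z\|^2-n)\Big\},$$

$$\partial_t\log q(\mathbf y,\mathbf x_t)=\frac{\sqrt{\tau_n}\,\ell(\theta)}{\ell(\theta')^2}\langle\partial_v\xi^{(n)},Z\rangle+v_0\frac{\sqrt nZ_0}\kappa.$$

Only $u_1^n,\dots,u_m^n$ vary along the segment, so $\partial_t\log\pi_n(\mathbf x_t)=\mathcal O(n)$. This is $o(\sqrt{\tau_n})$ because $\nu<2$. By (A.2), whichever term attains the minimum,

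$$\tau_n^{-1/2}\,\partial_t\log p=\langle\partial_v\xi,Z\rangle/\ell(\theta)+o(1)\quad\text{in }L^2(q(\mathbf x_t,\cdot)).$$

Approximating $\partial_v\xi$ by finitely many of its coordinates and using Lemma B.1, we get

$$\tau_n^{-1}\int(\partial_t\log p)^2p\,d\mathbf y=a(\theta,W_n)\,\|\partial_v\xi\|^2/\ell(\theta)^2+o(1).$$

The map $t\mapsto\bar F_n(\mathbf x_t)$ is absolutely continuous, with derivative

$$\bar\alpha_n^{-1}\int\{F_n(\mathbf y)-\bar F_n(\mathbf x_t)\}(\partial_t\log p)\,p\,d\mathbf y.$$

The mean minimizes the quadratic error, so $\tau_n\int\{F_n(\mathbf y)-\bar F_n(\mathbf x_t)\}^2p\,d\mathbf y\le g_n^2(\mathbf x_t)$. Put $d_v(\omega,w)=\|\partial_v\xi\|/\{\ell(\Theta)\sqrt{a(\Theta,w)}\}$. On $\{|W_n(\omega)|\le K\}$, the Cauchy–Schwarz inequality gives

$$|\bar F_n(\omega+v)-\bar F_n(\omega)|\le\int_0^1g_n(\omega+tv)\big\{d_v(\omega+tv,W_n(\omega))+\epsilon_n(\omega)\big\}\,dt,\tag{B.1}$$

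where $\epsilon_n\to0$ almost surely. The error is uniform in $t$, because Lemma B.1 applies along every subsequence on which $t$ and $W_n(\omega)$ converge.

*Step 3: passage to the limit.* Integrate (B.1) against test functions that vanish unless $|w|\le K$, $\|\xi\|\le K$, and both $(\Theta,D_1,\dots,D_m)$ and its translate lie in a fixed compact subset of $\mathbb R\times(0,\infty)^m$. On this set $d_v$ is bounded along the segment. The translations have bounded densities and change $W_n$ by $\mathcal O(n^{-1/2})$. For any $\delta>0$, the event $\{\epsilon_n>\delta\}$ may be discarded, since the left side is bounded. Using Step 1, we obtain for almost every $(\omega,w)$ with $\omega+v\in\Omega$,

$$|F(\omega+v)-F(\omega)|\le\int_0^1(g\,d_v)(\omega+tv,w)\,dt.$$

Replace $v$ by $v/j$ and let $j\to\infty$. The distributional derivative $\partial_vF$ is then a function, and $|\partial_vF|\le g\,d_v$. This holds simultaneously for all rational $v$.

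For almost every $(\omega,w)$, the linear map $\partial_v\xi\mapsto\partial_vF$ therefore has norm at most $g/(\ell\sqrt a)$. Its Riesz representative $\nabla F(\omega)$ satisfies (A.1), together with $\ell^2a\|\nabla F\|^2\le g^2$. Integrating over $(\omega,W)$ gives $2\mathcal E(F)\le\mathbb E[g^2]$. □

**Lemma B.3.** *(i) There are $\chi_R\in\mathbb D$, with values in $[0,1]$ and vanishing on $\{|\Theta|\ge R+1\}$, such that $\chi_R\to1$ almost surely and $\mathcal E(\chi_R)\to0$.*

*(ii) The space $\mathcal C$ is dense in $\mathbb D$ for the norm $(\mathbb E[F^2]+\mathcal E(F))^{1/2}$.*

*Proof.* (i) Define

$$\hat\theta_k=\nu^{-1}\log(k\xi_k^\nu/c)=\Theta+\nu^{-1}\log(k/T_k),\qquad M_m=\max_{k\le m}\big(|\hat\theta_k|+k^{-1/4}\big).$$

Then $M=\lim M_m$ is finite and $M\ge|\Theta|$. The maximum can be attained at $k\ge2$ only on the event

$$B_k=\big\{|\hat\theta_k-\hat\theta_{\lfloor k/2\rfloor}|\ge(2^{1/4}-1)k^{-1/4}\big\}.$$

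Chernoff's bound for gamma variables gives $\mathbb P(B_k)\le Ce^{-\sqrt k/C}$. Set $B_1=\Omega$. Since $\|\nabla\hat\theta_k\|=1/\xi_k$, (3) yields

$$\upsilon\|\nabla M_m\|^2\le C\sum_k\mathbb 1_{B_k}T_k^{2/\nu}=:M^*,\qquad\mathbb E[M^*]<\infty.$$

Let $\chi_R=1\wedge(R+1-M)^+$. Lower semicontinuity as $m\to\infty$ gives $\chi_R\in\mathbb D$ and $\mathcal E(\chi_R)\le\mathbb E[M^*\mathbb 1_{\{M\ge R\}}]$, which tends to zero.

(ii) By truncation and (i), it suffices to treat a bounded $F\in\mathbb D$ that vanishes outside $\{M\le R\}$. Constants may now depend on $R$. On this set, $|\Theta|\le R$ and $C^{-1}\le k^{1/\nu}\xi_k\le C$ for all $k$. Consequently,

$$\Delta_k:=\xi_k^{-1}\sum_{j\ge k}\xi_j\nabla_jF\quad\text{satisfies}\quad\Delta_k^2\le Ck\|\nabla F\|^2.\tag{B.2}$$

Let $\mu_0=\mu/f_1(\Theta)$. Both $F$ and $\|\nabla F\|$ belong to $L^2(\mu_0)$. In the coordinates $(\log\xi_1,D_1,D_2,\dots)$, the measure $\mu_0$ is the product of Lebesgue measure and the exponential laws. Let $A_k$ integrate out $D_k,D_{k+1},\dots$ while holding $\xi_1,\dots,\xi_k$ fixed. Then $A_kF\to F$ in $L^2(\mu_0)$, and by boundedness also in $L^2(\mu)$.

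When these spacings are fixed, moving $\xi_k$ dilates all later points. Thus (A.1) gives

$$\nabla_jA_kF=A_k\nabla_jF\ \ (j<k),\qquad\nabla_kA_kF=A_k\Delta_k.\tag{B.3}$$

Under $A_k$, we have $\Theta=\hat\theta_k+\nu^{-1}\log(T_k/k)$, where $T_k$ is a gamma variable of shape $k$. The last term has density at most $C\sqrt k\exp\{-k(e^{\nu y}-1-\nu y)\}$ at $y$. For $|y|\ge1$, this is at most $C/(1+e^{2y})$, uniformly in $k$. Using (3) and $\int f_1=1$, we obtain

$$A_k\{(1+\upsilon)f_1\}\le C\quad\text{on }\{|\hat\theta_k|\le R+1\}.\tag{B.4}$$

The function $A_kF$ has square-integrable first derivatives on $\{\xi_1>\dots>\xi_k\}$ and vanishes outside a compact subset of $(0,\infty)^k$. Extend it by symmetry and mollify. By (B.4), this shows that $A_kF$ belongs to the closure $\overline{\mathcal C}$.

The bound (B.2) allows $\mathcal E(A_kF)$ to grow like $k$. However, the large derivatives lie in different coordinates for different $k$, so averaging removes the growth. Let $F^K=K^{-1}\sum_{k=K+1}^{2K}A_kF$. By (B.2)–(B.4) and Jensen's inequality,

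$$\mathcal E(F^K)\le C\int\|\nabla F\|^2d\mu_0+\frac C{K^2}\sum_{k=K+1}^{2K}\int\Delta_k^2\,d\mu_0\le C\int\|\nabla F\|^2d\mu_0.$$

Thus $F^K$ is bounded in $\mathbb D$ and converges to $F$ in $L^2(\mu)$. The subspace $\overline{\mathcal C}$ is weakly closed, so it contains $F$. □

**Lemma B.4.** *For $G\in\mathcal C$, the functions $G_n=G(\xi^{(n)})$ satisfy $G_n\to G$ in $L^2(\mu)$ and $\mathcal E_n(G_n)\to\mathcal E(G)$.*

*Proof.* The first claim follows from (A.2). Suppose that $G$ depends on $k$ coordinates. The points $\xi_1,\dots,\xi_{k+1}$ are distinct and $\max_i|Z_i|/\sqrt{\tau_n}\to_p0$. With probability tending to one, the candidate therefore preserves the first $k$ ranks. Hence

$$\sqrt{\tau_n}\{G_n(\mathbf Y)-G_n(\mathbf x^n)\}=\ell(\Theta)\langle\nabla G,Z\rangle+o_p(1).$$

Lemma B.1 and (A.3) give the second claim, provided that the squared rescaled increments are uniformly integrable.

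For $j\le k$, the $j$th largest modulus can decrease by at most the largest displacement among the $k$ currently largest components. By reversibility, its increase has the same law as its decrease. The increments of $\sqrt{\tau_n}\,\xi_j^{(n)}$ are thus bounded in $L^4$, which suffices. □

**Lemma B.5.** *For $R>0$, $p\ge2$ and $1\le j\le\tau_n$,*

$$\big\|h_R(\theta^{(n)}[j])-h_R(\theta^{(n)}[0])\big\|_p\le C_{R,p}\{(j\vee n)/\tau_n\}^{\nu/4}.$$

*Proof.* Put $r=(1\vee j/n)^{1/2}$ and $\eta=r^\nu/n\le1$. The required bound is $C\sqrt\eta$. With $\varphi(x)=1-e^{-x^2}$, define

$$\hat m=\eta\sum_i\varphi(x_i/r),\qquad m(\theta)=\mathbb E[\hat m\mid\theta]=r^\nu\,\mathbb E[\varphi(e^\theta U/r)].$$

The tail assumption gives $m\le C$ and $m'\ge1/C$ on $[-R,R]$, uniformly in $r\ge1$. Let $\hat\theta$ be obtained by projecting $\hat m$ onto $[m(-R),m(R)]$ and applying $m^{-1}$. It is a $C$-Lipschitz function of $\hat m$.

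For $|\theta|\le R$, Rosenthal's inequality bounds the conditional $L^p$ norm of $\hat m-m(\theta)$ by $C\sqrt\eta$. At fixed $u_i=e^{-\theta}x_i$, the statistic $\hat m$ increases with $\theta$. For $|\theta|>R$, the error $|\hat\theta-h_R(\theta)|$ is thus at most its value at the nearest endpoint. Hence $\|\hat\theta-h_R(\theta)\|_p\le C\sqrt\eta$.

Taylor's formula gives

$$\hat m(\mathbf Y)-\hat m(\mathbf x)=\frac{\eta\ell}{r\sqrt n}\sum_i\varphi'(x_i/r)Z_i+\mathcal O\Big(\frac{\eta\ell^2\|Z\|^2}{r^2n}\Big).$$

As $\varphi'^2\le4\varphi$, the Gaussian term has variance at most $4\eta\ell^2\hat m/(nr^2)$. The value of $\hat\theta$ changes only if $\hat m\le m(R)$ before or after the iteration. By reversibility, it suffices to consider the first case. It follows that

$$\|\hat\theta[1]-\hat\theta[0]\|_p\le C\Big(\sqrt{\frac\eta{nr^2}}+\frac\eta{r^2}\Big)\le C\sqrt{\frac\eta j},$$

where we used $r^{\nu-2}\le1$ and $nr^2\ge j$. Proposition C.1 and the triangle inequality complete the proof. □

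**Lemma B.6.** *The function $b=(\upsilon f_1)'/f_1$ belongs to $L^2(f_1)$. Let $F=\varphi(S_{r_0},\dots,S_{r_m})$, where $r_0=1$ and all $r_j>0$. Suppose that $\varphi\in\mathcal C_b^2$ vanishes when its first argument is large. Then $F$ is in the domain of $\mathcal L$, and*

$$\mathcal LF=\sum_j\partial_j\varphi\,\Big\{\upsilon\,\partial_rS_{r_j}+\frac{c_\beta}2r_j^{\beta-1}b\Big\}+\frac\upsilon2\sum_{j,k}\partial_{jk}\varphi\;\Xi_{r_j,r_k}.\tag{B.5}$$

*Proof.* From (2), $|\partial_\theta\gamma^{1/2}|\le C(|z|+\gamma^{1/2})$, and hence $\upsilon+|\upsilon'|\le C\ell^2$. The moment assumptions give $\upsilon,b\in L^2(f_1)$. The functions $|\partial_r\phi_r|$ and $\phi_r'^2$ are bounded by multiples of $\phi_1$, locally uniformly in $r>0$. Thus $F\in\mathbb D$, and the right side of (B.5) is square-integrable.

Take $G\in\mathcal C$ and put $\tilde G=G\,\partial_j\varphi$. This function and its gradient are bounded, and they vanish when $\|\xi\|$ is large. Write

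$$\phi_r'(x)=c_\beta r^{\beta-1}x+\zeta(x),\qquad\zeta(x)=c_\beta r^{\beta-1}x\,(e^{-x^2/2r}-1).$$

By (A.1), $\langle\xi,\nabla\tilde G\rangle$ is the derivative of $\tilde G$ in $\Theta$ at fixed spacings. Integration by parts gives $\mathbb E[\upsilon\langle\xi,\nabla\tilde G\rangle]=-\mathbb E[b\tilde G]$.

The function $\zeta(x)x^{-1-\nu}$ vanishes at zero, and direct calculation shows that its derivative is $2\,\partial_r\phi_r(x)\,x^{-1-\nu}$. Applying Mecke's formula, integrating by parts in $x$, and applying Mecke's formula again, we find

$$\mathbb E_\Theta\Big[\sum_k\zeta(\xi_k)\nabla_k\tilde G\Big]=\Lambda\,\mathbb E_\Theta\int_0^\infty\zeta(x)\,\partial_x\tilde G(\xi\cup\{x\})\,\nu x^{-1-\nu}dx=-2\,\mathbb E_\Theta[\tilde G\,\partial_rS_r].$$

Together, these identities give

$$\tfrac12\,\mathbb E[\upsilon\langle\nabla S_r,\nabla\tilde G\rangle]=-\mathbb E\Big[\tilde G\Big\{\upsilon\,\partial_rS_r+\frac{c_\beta}2r^{\beta-1}b\Big\}\Big].$$

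Take $r=r_j$, sum over $j$ and use the product rule. This shows that $\mathcal E(F,G)=-\mathbb E[G\,\mathcal LF]$, with $\mathcal LF$ as in (B.5). By Lemma B.3, the identity extends to all $G\in\mathbb D$. □

## C. Appendix

The following inequality comes from the forward–backward martingale decomposition of [10], in the discrete form used in [12].

**Proposition C.1.** *Let $(X_i)$ be a stationary reversible Markov chain and let $G\in L^p$, with $p\ge2$. Then*

$$\Big\|\max_{i\le j}|G(X_i)-G(X_0)|\Big\|_p\le C_p\sqrt j\,\|G(X_1)-G(X_0)\|_p.$$

*Proof.* If $P$ is the transition operator, then

$$G(X_{i+1})-G(X_{i-1})=\{G(X_{i+1})-PG(X_i)\}-\{G(X_{i-1})-PG(X_i)\}.$$

The first terms on the right are martingale differences. By reversibility, the second terms are martingale differences in reversed time. Each has $L^p$ norm at most $2\|G(X_1)-G(X_0)\|_p$. Sum over indices of a fixed parity, and apply the inequalities of Doob and Burkholder to the two martingales. □
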